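\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{A short proof of the real and finite field versions\\ of Chebotar\"ev's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
No minor of a complex Fourier matrix of prime size $p$ vanishes. Emmrich and Kunis carried this theorem of Chebotar\"ev over to a real Vandermonde matrix and, improving a bound of Zhang on the characteristic, to finite fields. We derive all three results, in a few lines each, from the value of a Schur polynomial at $(1,\ldots,1)$ and the fact that any $p$ consecutive integers include exactly one multiple of $p$. The proofs use no Galois conjugates, traces or Chebyshev polynomials. As a supplement, a norm estimate lowers the bound on the characteristic further and also covers characteristics that are not primitive modulo $p$.

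\medskip
\noindent\emph{2020 AMS Mathematics Subject Classification}: 11T06, 11T22, 15A15, 15B33.
\end{abstract}

\section{Introduction}

Fix a prime $p$ and a field $\K$ containing an element $\omega$ of multiplicative order $p$. We are interested in whether the Fourier matrix
\[
F_p=\left(\omega^{ab}\right)_{a,b=0,\ldots,p-1}\in\K^{p\times p}
\]
can have a singular square submatrix. Chebotar\"ev showed that this never happens for $\K=\C$.

\begin{theorem}[See e.g.~\cite{EI,Fr,Tao}; see Section~\ref{sec:pre}]\label{thm:complex}
The matrix $F_p\in\C^{p\times p}$ has no vanishing minor.
\end{theorem}

The purpose of this note is to give simpler proofs of the following two variants, due to Emmrich and Kunis. The second is the main result of their paper.

\begin{theorem}[{\cite[Theorems 2 and 7]{EK}}; see Section~\ref{sec:real}]\label{thm:real}
For $p$ odd and $\omega=\exp(2\pi i/p)$, the real matrix
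\[
\left((\omega^b+\omega^{-b})^a\right)_{a,b=1,\ldots,\frac{p-1}{2}}
\]
has no vanishing minor.
\end{theorem}

\begin{theorem}[{\cite[Corollary 17]{EK}}; see Section~\ref{sec:finite}]\label{thm:finite}
Let $q\neq p$ be a prime whose multiplicative order modulo $p$ is $\ord_p(q)=p-1$. If $q$ exceeds the integer $M_p$ defined in \eqref{eq:Mp}, then $F_p\in\F_{q^{p-1}}^{p\times p}$ has no vanishing minor.
\end{theorem}

Our proofs relate to earlier work as follows, where $\Phi_p=1+X+\cdots+X^{p-1}$.
\begin{enumerate}
\item The framework is that of Evans and Isaacs \cite{EI}. A vanishing minor yields a factorization $f=\Phi_p\,g$ of a specialized Schur polynomial $f$, and thus $f(1)=p\,g(1)$. This is a contradiction over $\Z$. Over $\F_q$ it says nothing as long as $g(1)$ is unknown.
\item Zhang \cite{Zh} proved Theorem~\ref{thm:finite} with another bound $\Gamma_p$ in place of $M_p$, and showed by examples such as $p=11$, $q=2$ that some bound is needed.
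\item Emmrich and Kunis \cite{EK} reach $M_p$ by averaging. They use the Frobenius automorphism to pass from one vanishing minor to its $p-1$ conjugates, compute the sum of the corresponding Schur values in $\Z[X]/(\Phi_p)$, and reduce it modulo $q$. For Theorem~\ref{thm:real} they separately analyse the minimal polynomial of $2\cos(2\pi/p)$ by means of Chebyshev polynomials.
\item Closest to our argument is the proof of Zhang's key lemma by Caragea, Lee, Malikiosis and Pfander \cite[Lemma 4.1]{CLMP}. They use the congruence $\Phi_p\,g\equiv g(1)\Phi_p \pmod{X^p-1}$ and the nonnegativity of the coefficients of $f$ to lift the factorization from $\F_q$ to $\Z$. This leads to Zhang's bound.
\end{enumerate}

Our observation is that one needs neither to average nor to lift. Over any field, $g(1)$ is the sum of the coefficients of $1,X^p,X^{2p},\ldots$ in $f$; this is the constant term of the congruence just mentioned. With this value inserted, the equation $f(1)=p\,g(1)$ already \emph{is} the criterion of Emmrich and Kunis. Theorems~\ref{thm:complex}, \ref{thm:real} and \ref{thm:finite} then have one and the same proof.

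One reason to study the finite field version is that it controls the principal minors of complex Fourier matrices of size $pq$, see \cite{Lo,CLMP}. For this application small bounds matter, so we add a short norm estimate. It replaces $M_p$, which grows at least like $e^{cp^2}$ for some $c>0$, by a number not exceeding $p^{(p+1)/8}$.

Section~\ref{sec:pre} contains the two lemmas that we need and the proof of Theorem~\ref{thm:complex}. Theorems~\ref{thm:real} and \ref{thm:finite} are proved in Sections~\ref{sec:real} and \ref{sec:finite}. The norm estimate is given in Section~\ref{sec:order}, and none of the three proofs depends on it.

\section{Prerequisites}\label{sec:pre}

Throughout, $A=\{a_1<\cdots<a_k\}$ and $B=\{b_1<\cdots<b_k\}$ are nonempty subsets of $\{0,\ldots,p-1\}$ of equal size, and $(F_p)_{A,B}$ is the submatrix with rows $A$ and columns $B$.

Identifying two of the variables $x_1,\ldots,x_k$ makes two columns of the matrix $(x_j^{a_i})_{i,j}$ equal. Its determinant is therefore divisible by each of the non-associate primes $x_j-x_i$, $i<j$, of the factorial ring $\Z[x_1,\ldots,x_k]$. Hence
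\begin{equation}\label{eq:schur}
\det\left(x_j^{a_i}\right)_{i,j=1,\ldots,k}=s_A(x_1,\ldots,x_k)\prod_{i<j}(x_j-x_i)
\end{equation}
for a homogeneous symmetric polynomial $s_A$ with integer coefficients, the Schur polynomial. Put
\[
f_{A,B}(X)=s_A(X^{b_1},\ldots,X^{b_k})\in\Z[X].
\]
The elements $\omega^{b_j}\in\K$ are distinct, so \eqref{eq:schur} shows that
\begin{equation}\label{eq:minor}
\det (F_p)_{A,B}=0\quad\Longleftrightarrow\quad f_{A,B}(\omega)=0.
\end{equation}

The first lemma goes back to Mitchell \cite{Mi}. We include the textbook proof, cf.~\cite[I.3, Example 1]{Mac}.

\begin{lemma}\label{lem:value}
The integer $d_A=s_A(1,\ldots,1)$ equals $\prod_{i<j}\frac{a_j-a_i}{j-i}$ and is not divisible by $p$.
\end{lemma}

\begin{proof}
For $x_j=t^{j-1}$ with $t>1$, the left side of \eqref{eq:schur} is the Vandermonde determinant of $t^{a_1},\ldots,t^{a_k}$. Thus
\[
s_A(1,t,\ldots,t^{k-1})=\prod_{i<j}\frac{t^{a_j}-t^{a_i}}{t^{j-1}-t^{i-1}},
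\]
and $t\to1$ gives the formula. Since $0<a_j-a_i<p$, no numerator is divisible by $p$.
\end{proof}

For a polynomial $f=\sum_n f_nX^n$ we write
\[
m(f)=f_0+f_p+f_{2p}+\cdots.
\]

\begin{lemma}\label{lem:key}
Over any field, every multiple $f$ of $\Phi_p$ satisfies $f(1)=p\cdot m(f)$.
\end{lemma}

\begin{proof}
Both sides are linear in $f$, so we may assume $f=X^n\Phi_p=X^n+\cdots+X^{n+p-1}$. Then $f(1)=p$, and $m(f)=1$ because exactly one of $p$ consecutive integers is divisible by $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
The minimal polynomial of $\omega$ over $\Q$ is $\Phi_p$. If $\det(F_p)_{A,B}=0$, it divides $f_{A,B}$ by \eqref{eq:minor}. Lemma~\ref{lem:key} then gives $d_A=p\cdot m(f_{A,B})$, contrary to Lemma~\ref{lem:value}.
\end{proof}

\section{The real version}\label{sec:real}

Here it suffices to substitute $X^b+X^{p-b}$ instead of $X^b$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
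Suppose that the minor with rows $A$ and columns $B$ vanishes, where $A,B\subseteq\{1,\ldots,\frac{p-1}{2}\}$. The nodes $\omega^{b_j}+\omega^{-b_j}=2\cos(2\pi b_j/p)$ are distinct. By \eqref{eq:schur}, the polynomial
\[
f(X)=s_A(X^{b_1}+X^{p-b_1},\ldots,X^{b_k}+X^{p-b_k})\in\Z[X]
\]
vanishes at $\omega$, so it is a multiple of $\Phi_p$. Lemma~\ref{lem:key} gives
\[
p\cdot m(f)=f(1)=s_A(2,\ldots,2)=2^{\deg s_A}d_A.
\]
As $p$ is odd, this contradicts Lemma~\ref{lem:value}.
\end{proof}

\section{The version over finite fields}\label{sec:finite}

We first recall the bound of \cite{EK}. Write $s_A=\sum_\mu c_\mu x^\mu$, and let $m_{A,B}$ be the sum of those $c_\mu$ for which $p$ divides $\mu_1b_1+\cdots+\mu_kb_k$. In our notation, $m_{A,B}=m(f_{A,B})$. The bound is
\begin{equation}\label{eq:Mp}
M_p=\max_{A,B}\Bigl|\,p\cdot m_{A,B}-\prod_{i<j}\frac{a_j-a_i}{j-i}\,\Bigr|=\max_{A,B}\,\lvert p\cdot m_{A,B}-d_A\rvert,
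\end{equation}
the maximum being taken over all sizes $k$. As in \cite{EK}, it comes from a criterion for a single minor.

\begin{theorem}[{\cite[Theorem 16]{EK}}]\label{thm:single}
Let $q\ne p$ be a prime with $\ord_p(q)=p-1$. If $\det(F_p)_{A,B}=0$ in characteristic $q$, then $q$ divides $p\cdot m_{A,B}-d_A$.
\end{theorem}

\begin{proof}
If $\omega$ has degree $e$ over $\F_q$, its order $p$ divides $\#\F_q(\omega)^\times=q^e-1$, so $e\geq p-1$. Hence $\Phi_p$ is again the minimal polynomial of $\omega$, and it divides $f_{A,B}$ in $\F_q[X]$ by \eqref{eq:minor}. Lemma~\ref{lem:key} gives $d_A=p\cdot m_{A,B}$ in $\F_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Since $p\nmid d_A$, we have $0<|p\cdot m_{A,B}-d_A|\leq M_p<q$ for all $A,B$. By Theorem~\ref{thm:single}, no minor vanishes.
\end{proof}

\subsection{Characteristic $q$ of arbitrary order modulo $p$}\label{sec:order}

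Let $p$ be odd, let $q\neq p$ be any prime, and put $r=\ord_p(q)$, so that $\F_q(\omega)=\F_{q^r}$. By \cite[Theorem 4.2]{CLMP}, no minor vanishes if $q^r>\Gamma_p^{p-1}$, where $\Gamma_p=\max_A d_A$ is Zhang's bound. We show that $\Gamma_p$ can be replaced by
\begin{equation}\label{eq:hp}
h_p=\max_{1\leq k\leq p}\;k^{\frac k2}\,p^{-\frac{k(k-1)}{2(p-1)}}
\;\leq\;\max_{1\leq k\leq p}\;p^{\frac{k(p-k)}{2(p-1)}}
\;=\;p^{\frac{p+1}{8}}.
\end{equation}
The idea of estimating the norm of a minor by Hadamard's inequality is not ours. It underlies \cite[Theorem 1.5]{CLMP} and yields the condition $q>(p/2)^{p(p-1)/4}$; see also \cite[Section 7.3]{WZ}. We gain by dividing out the Vandermonde factor and by comparing the norm with $q^r$ instead of $q$.

\begin{theorem}\label{thm:norm}
If $q^r>h_p^{p-1}$, then $F_p\in\F_{q^r}^{p\times p}$ has no vanishing minor. In particular, $q>h_p$ suffices when $\ord_p(q)=p-1$.
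\end{theorem}

\begin{proof}
Let $\zeta=\exp(2\pi i/p)$ and $f=f_{A,B}$. By Theorem~\ref{thm:complex}, $f(\zeta)\neq0$. Multiplication by $f(\zeta)$ on the lattice $\Z[\zeta]\cong\Z[X]/(\Phi_p)$ is thus injective, and its eigenvalues are $f(\zeta^l)$, $1\le l\le p-1$. Hence the ring $\Z[\zeta]/(f(\zeta))$ has $\prod_l|f(\zeta^l)|$ elements. If $\det(F_p)_{A,B}=0$ in $\F_{q^r}$, then $\zeta\mapsto\omega$ maps this ring onto $\F_{q^r}$ by \eqref{eq:minor}. Therefore
\[
q^r\leq\prod_{l=1}^{p-1}|f(\zeta^l)|
=\prod_{l=1}^{p-1}\frac{|\det(\zeta^{la_ib_j})_{i,j}|}{\prod_{i<j}|\zeta^{lb_j}-\zeta^{lb_i}|}
\leq\frac{k^{k(p-1)/2}}{p^{k(k-1)/2}}\leq h_p^{p-1}.
\]
Here each determinant has modulus at most $k^{k/2}$ by Hadamard's inequality, and each pair $i<j$ contributes $\prod_l|1-\zeta^l|=\Phi_p(1)=p$ to the denominator.
\end{proof}

\begin{example}
Table~\ref{tab:bounds} compares the bounds for small $p$. For $p=11$, Theorem~\ref{thm:norm} covers every primitive characteristic except $q=2$, which is Zhang's counterexample. In particular it covers $q=13$.

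By \cite[Theorem 1.4]{CLMP}, if the principal minors of $F_p$ are nonzero in characteristic $q\neq p$, then so are those of the complex Fourier matrix of size $pq$. Thus the Fourier matrix of size $143$ has no vanishing principal minor. Gu, Zhou and Wang \cite{GZW} first proved this with the help of a computer.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$p$ & 5 & 7 & 11 & 13\\
\hline
maximizing $k$ in the definition of $h_p$ & 3 & 4 & 6 & 8\\
$h_p$, rounded up & 1.56 & 2.29 & 5.93 & 10.31\\
\hline
$q$ from Theorem~\ref{thm:norm} & 2 & 3 & 7 & 11\\
$q$ from Theorem~\ref{thm:finite} & 7 & 17 & 193 & 1619\\
$q$ from \cite{Zh} & 13 & 89 & 105\,871 & 11\,709\,007
\end{tabular}
\caption{The least prime $q$ with $\ord_p(q)=p-1$ to which each result applies. The last two rows are quoted from \cite[Table 4.1]{EK}.}
\label{tab:bounds}
\end{table}

Finally, we check that Theorem~\ref{thm:norm} contains Theorem~\ref{thm:finite} for every odd $p$.

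\begin{proposition}
For every odd prime $p$ we have $M_p\geq 2^{(p-3)(p+1)/64}$ and $M_p\geq h_p$.
\end{proposition}

\begin{proof}
Let $n=\frac{p-1}{2}$, $A=\{0,2,\ldots,2n\}$ and $B=\{0,1,\ldots,n\}$. Then $s_A=\prod_{i<j}(x_i+x_j)$, and its degree $N=n(n+1)/2$ is prime to $p$. Write $f_{A,B}\equiv\sum_{t=0}^{p-1}\gamma_tX^t$ modulo $X^p-1$. Translating $B$ by $u$ modulo $p$ multiplies this residue class by $X^{uN}$, so each $\gamma_t$ equals $m_{A,B+u}$ for some $u$. With $\zeta=\exp(2\pi i/p)$, it follows that
\[
M_p\geq\frac1p\Bigl|\sum_{t=0}^{p-1}(p\gamma_t-d_A)\zeta^t\Bigr|=|f_{A,B}(\zeta)|=e^{L_1+\cdots+L_n},
\qquad L_j=\sum_{l=1}^{j}\log\Bigl(2\cos\frac{\pi l}{p}\Bigr).
\]
The sequence $L_0,\ldots,L_n$ is concave, with $L_0=0$ and $2L_n=\log\Phi_p(-1)=0$, so it is nonnegative. Moreover $L_j\geq\frac j2\log2$ for $j\leq p/4$. Summing over these $j$ gives the first inequality.

For $p\leq13$, the second inequality follows from $h_3=2/\sqrt3$ and Table~\ref{tab:bounds}, since the $1\times1$ minor with row and column $0$ gives $M_p\geq p-1$. For $p\geq17$, we use $L_{n-1}=-\log(2\sin\frac{\pi}{2p})\geq\log\frac p\pi$ and, by concavity, $L_j\geq\frac{j}{n-1}L_{n-1}$ for $j\le n-1$. Hence
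\[
M_p\geq(p/\pi)^{(p-1)/4}\geq p^{(p+1)/8}\geq h_p,
\]
where the middle step holds because $p^{(p-3)/(p-1)}\geq17^{7/8}>\pi^2$, and the last one is \eqref{eq:hp}.
\end{proof}

\end{document}
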